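\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Risk}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{How fast can composite generators be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

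\begin{document}
\maketitle

\begin{abstract}
A standard model for deep generative learning takes the data distribution to be the image of a $d$-dimensional uniform variable under a composition of $\beta$-smooth functions of $t$ variables each. The known bounds on its minimax $1$-Wasserstein risk, $n^{-\beta/(2\beta+t-2)}$ from below and $n^{-\beta/(2\beta+t)}$ from above, differ by a power of the sample size. We show that neither is the minimax rate. For $\beta\ge1$, $t\geq2$, $d>\beta t+1$ and sufficiently deep and wide compositions, the rate is
\[
n^{-\beta/(2\beta+t-2t/d)},
\]
without logarithmic factors. The same rate holds in the $p$-Wasserstein distance for every $1\le p<2d/(d-2)$, and in particular for $p=2$. The upper bound applies to every architecture with Lipschitz layers and $d\ge3$. It follows from a sharp oracle inequality for selecting among finitely many distributions, and it requires neither a manifold nor a density. The lower bound uses a smooth encoding of $d$ coordinates into $t$, through which a single unit can control a full $d$-dimensional grid of perturbations.
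\end{abstract}

\section{Introduction}\label{sec:intro}
A deep generative model produces a sample by passing a simple random vector through a sequence of maps. Without restrictions on these maps, the number of observations needed to learn the resulting distribution grows exponentially with the latent dimension. A common explanation for the success of deep models is that the relevant maps are \emph{composite}: they are assembled from smooth functions that each depend on few variables.

In regression, this explanation is quantitative. The minimax rate is determined by the smoothness $\beta$ and the number of inputs $t$ of the hardest component, and its exponent does not involve the input dimension \citep{schmidthieber2020}. \citet{chae2023} and \citet{chae2022} carried the composite model over to generative learning. Here the latent variables are unobserved, the generator is not identifiable, and the error is measured in a Wasserstein distance. The bounds they obtain also depend only on $\beta$ and $t$, but the upper and lower bounds do not match.

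The gap reflects a basic feature of the loss. An error in the density that oscillates at a small spatial scale can be repaired by moving mass over a short distance. The risk therefore depends both on the number of unknown parameters and on the scale at which they act. For a function of $t$ variables buried inside a composition, it is not evident what this scale is. We are thus led to ask: \emph{what is the minimax rate for learning the distribution of a composite generator?}

\paragraph{Problem formulation.}
Let $\lambda$ be the uniform distribution on $[0,1]^d$, where $d\ge3$ throughout. We observe
\begin{equation}\label{eq:model}
X_i=g(U_i)+\sigma\zeta_i,\qquad i=1,\dots,n,
\end{equation}
where $U_i\sim\lambda$ and $\zeta_i\sim N(0,I_D)$ are independent and unobserved. The noise level $\sigma\ge0$ may be zero. The unknown generator $g\colon[0,1]^d\to\R^D$ belongs to the composite class $\G$ of Definition~\ref{def:class}. For $p\geq1$, the minimax risk is
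\begin{equation}\label{eq:risk}
\Risk_{n,p}(\G,\sigma)\coloneqq\inf_{\widehat\mu}\sup_{g\in\G}\big(\E\,W_p^p(\widehat\mu,g_\#\lambda)\big)^{1/p},
\end{equation}
with the infimum taken over all estimators. For $p=1$ and small noise, \citet[Theorems 3.2 and 4.1]{chae2022} obtained, up to a logarithmic factor, the rates
\begin{equation}\label{eq:gap}
\underbrace{n^{-\beta/(2\beta+t-2)}}_{\text{lower bound}}\qquad\text{and}\qquad
\underbrace{n^{-\beta/(2\beta+t)}}_{\text{upper bound}}.
\end{equation}
To our knowledge, these are still the best bounds when $t<d$, which is the case for which the composite model was introduced.

\paragraph{Our contributions.}
We close the gap in \eqref{eq:gap} when the latent dimension is large compared with $t$, and we extend the answer to Wasserstein distances of higher order.
\begin{enumerate}
\item \textbf{A sharp oracle inequality in $W_p$.} Suppose that the target is a Lipschitz image of $\lambda$, and let $1\le p<2d/(d-2)$. From any list of $N$ distributions, we select one whose error is at most three times the best error in the list, plus a term of order $(\log N)^{1/2-1/d}n^{-1/2}$ (Theorem~\ref{thm:select}). The rule has no tuning parameter. The order of the remainder is optimal, and the inequality fails for $p>2d/(d-2)$ (Proposition~\ref{prop:sharp}).
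\item \textbf{A faster rate for composite generators.} For every architecture with Lipschitz layers, the risk is at most of order $n^{-\beta/(2\beta+t-2t/d)}+\sigma$ (Theorem~\ref{thm:upper}). This improves the upper bound in \eqref{eq:gap} by a power of $n$.
\item \textbf{A matching lower bound.} This rate is optimal as soon as the architecture has room for an encoder in front of its hardest layer (Theorem~\ref{thm:lower}). For deep and wide compositions with common parameters $\beta$ and $t\ge2$, it suffices that $d>\beta t+1$ (Corollary~\ref{cor:main}). The minimax exponent thus depends on the latent dimension and lies strictly between the two exponents in \eqref{eq:gap}. We do not determine it in the remaining range $t<d\le\beta t+1$.
\end{enumerate}

\paragraph{Related literature.}
For smooth densities that are bounded below, minimax rates in $W_p$ were obtained by \citet{nilesweed2022} on the cube and by \citet{divol2022} on unknown manifolds of positive reach. \citet{tang2023} treat manifolds under adversarial losses. These results do not cover general images of $\lambda$, which can have folds, self-intersections and atoms.

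For such images, \citet{schreuder2021} obtain the rate of the empirical measure in dimension $d$. For composite generators, \citet{chae2023} show that a likelihood method attains $n^{-\beta/(2\beta+2t)}$ up to logarithms. The upper bound in \eqref{eq:gap} is attained by an adversarial estimator whose discriminators are optimal potentials between pairs of candidates. \citet[Theorem 4.1]{stephanovitch2024} analyse these discriminators more finely for unstructured H\"older generators on the torus, which corresponds to $t=d$. They obtain the optimal rate $n^{-\beta/(2\beta+d-2)}$ in $W_1$, up to logarithms. For $p=1$, our upper bound rests on the same two ideas, namely pairwise potentials and a gain from the latent dimension. Additional arguments are needed for $p>1$, where the loss is not an integral probability metric.

Estimation by pairwise tests goes back to \citet{lecam1973}, and we use the selection rule of \citet{birge2006}. The factor three is familiar from total variation \citep{devroye2001}. \citet{baraud2021} constructs tests for several other losses, including a Wasserstein loss. Our tests are Kantorovich potentials at the midpoint of a transport \citep[Chapter 7]{villani2009}, and their analysis uses a level-dependent truncation in the spirit of \citet{birman1967}. The encoder in our lower bound combines smooth maps with large sets of critical values \citep{whitney1935,kaufman1979} and the interleaving of digits known from Kolmogorov--Arnold representations \citep{schmidthieber2021}.

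\paragraph{Outline.}
Section~\ref{sec:setup} defines the composite class, the tests and the estimator. Section~\ref{sec:select} gives the oracle inequality, and Section~\ref{sec:rates} derives the minimax rate. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\paragraph{Notation.}
We write $\Hs$ for a separable Hilbert space and $|\cdot|$ for its norm or the Euclidean norm. The set of probability measures on $\Hs$ with finite $p$-th moment is $\mathcal P_p(\Hs)$. On this set, $W_p^p(\mu,\nu)$ is the infimum of $\E|X-Y|^p$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. The law of $g(U)$ for $U\sim\lambda$ is $g_\#\lambda$. We denote the norm of $L^p(\lambda)$ by $\|\cdot\|_p$ and the empirical measure of $U_1,\dots,U_n$ by $\lambda_n$, and we abbreviate $\lambda F=\int F\dd\lambda$. For a function $f$ on a cube and $k=\lceil\beta\rceil-1$, the H\"older norm $\|f\|_{C^\beta}$ is the largest of the supremum norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-H\"older constants of those of order $k$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $\sigma$. We use the convention $0^0=1$.

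\section{Composite generators and pairwise tests}\label{sec:setup}
We first recall the model. We then construct a test between two distributions and combine such tests into an estimator.

\paragraph{The composite class.}
An \emph{architecture} consists of an integer $q\ge0$, widths $d_0=d,d_1,\dots,d_{q+1}=D$, input numbers $1\le t_i\le d_i$ and smoothness indices $\beta_i\ge1$ for $0\le i\le q$.

\begin{definition}\label{def:class}
Given an architecture and $K>0$, the class $\G$ consists of all maps
\[
g=h_q\circ\dots\circ h_0,\qquad h_i\colon[0,1]^{d_i}\to[0,1]^{d_{i+1}},
\]
such that each coordinate of $h_i$ depends on at most $t_i$ variables and has $C^{\beta_i}$ norm at most $K$. A layer $i_*$ is \emph{critical} if it maximises $t_i/\beta_i$. We fix a critical layer and write $t=t_{i_*}$ and $\beta=\beta_{i_*}$.
\end{definition}

This is the class of \citet{chae2022} with Lipschitz layers, after an affine rescaling of the domains. We do not assume that $g$ is injective or that its derivative has full rank.

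\paragraph{A test between two distributions.}
For $p=1$, two distributions can be separated by a Lipschitz function. For $p>1$, we use a function whose slope is controlled by the length of the nearby transport. This length is recorded by an auxiliary function $r$.

\begin{proposition}\label{prop:test}
Let $p\ge1$, $\nu_0,\nu_1\in\mathcal P_p(\Hs)$ and $W=W_p(\nu_0,\nu_1)$. There are a function $\psi\colon\Hs\to\R$ and a $1$-Lipschitz function $r\colon\Hs\to[0,\infty)$ such that
\begin{equation}\label{eq:slope}
|\psi(x)-\psi(x')|\le C_p\big(r(x)+|x-x'|\big)^{p-1}|x-x'|,\qquad x,x'\in\Hs,
\end{equation}
where $C_p$ depends only on $p$. Moreover, for every $\rho\in\mathcal P_p(\Hs)$,
\begin{gather}
\|r\|_{L^p(\rho)}\le W+\min\{W_p(\rho,\nu_0),W_p(\rho,\nu_1)\},\label{eq:gauge}\\
\int\psi\dd\rho\le W_p^p(\rho,\nu_0)-(W/2)^p,\qquad
-\int\psi\dd\rho\le W_p^p(\rho,\nu_1)-(W/2)^p.\label{eq:separate}
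\end{gather}
\end{proposition}

By \eqref{eq:separate}, the sign of $\int\psi\dd\rho$ distinguishes the open balls of radius $W/2$ around $\nu_0$ and $\nu_1$. The signal is only of order $W^p$. However, \eqref{eq:slope} and \eqref{eq:gauge} show that the typical slope of $\psi$ is of order $W^{p-1}$, so the fluctuations of the test are small as well.

\paragraph{The estimator.}
Let $\nu_1,\dots,\nu_N\in\mathcal P_p(\Hs)$ be fixed candidates. For $a<b$, let $(\psi_{ab},r_{ab})$ be given by Proposition~\ref{prop:test} for the pair $(\nu_a,\nu_b)$, and set $\psi_{ba}=-\psi_{ab}$ and $r_{ba}=r_{ab}$. For $a\neq b$, we say that $b$ \emph{defeats} $a$ if $\sum_{i=1}^n\psi_{ab}(X_i)\ge0$. We select
\begin{equation}\label{eq:estimator}
\widehat a\in\argmin_{1\le a\le N}S(a),\qquad S(a)\coloneqq\max\{W_p(\nu_a,\nu_b):b\text{ defeats }a\},
\end{equation}
where $\max\emptyset=0$ and ties are resolved in favour of the smallest index.

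\section{Selecting among finitely many distributions}\label{sec:select}
We now bound the error of \eqref{eq:estimator}. The candidates are arbitrary, and only the target is compared with an image of $\lambda$. For real $1\le m\le n$, set
\[
\delta_{n,m}\coloneqq\frac{m^{1/2-1/d}}{\sqrt n}.
\]

\paragraph{Fluctuations of the tests.}
Composing the tests with a Lipschitz generator gives functions on the latent cube. A plain union bound over $e^m$ Lipschitz functions would give the order $\sqrt{m/n}$. The next result gains a factor $m^{-1/d}$.

\begin{proposition}\label{prop:dev}
Let $1\le p<2d/(d-2)$ and $1\le m\le n$. Consider a deterministic family of at most $e^{2m}$ triples $(F,R,A)$, where $R\colon[0,1]^d\to[0,\infty)$ is $1$-Lipschitz, $A\ge\max\{\|R\|_p,\delta_{n,m}\}$ is a number, and $F\colon[0,1]^d\to\R$ satisfies
\begin{equation}\label{eq:F}
|F(u)-F(u')|\le\big(R(u)+|u-u'|\big)^{p-1}|u-u'|.
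\end{equation}
Let $Z$ be the maximum of $|(\lambda_n-\lambda)F|/A^{p-1}$ over the family. Then $(\E Z^p)^{1/p}\le C\delta_{n,m}$, where $C$ depends only on $d$ and $p$.
\end{proposition}

To see where the gain comes from, divide the cube into $m$ cells. The cell averages of all the functions are controlled at once by the $m$ cell counts. The union bound is needed only for the variation within cells, whose side length is $m^{-1/d}$.

\paragraph{The oracle inequality.}
Combining the two propositions gives a bound that also allows the model to be misspecified.

\begin{theorem}\label{thm:select}
Let $1\le p<2d/(d-2)$, $1\le m\le n$ and $N\le e^m$. Let $X_1,\dots,X_n$ be independent with law $\mu\in\mathcal P_p(\Hs)$. For every $L>0$ and every $L$-Lipschitz map $g\colon[0,1]^d\to\Hs$,
\[
\big(\E\,W_p^p(\nu_{\widehat a},\mu)\big)^{1/p}\le3\min_{1\le a\le N}W_p(\nu_a,\mu)+C\big(L\,\delta_{n,m}+W_p(\mu,g_\#\lambda)\big),
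\]
where $C$ depends only on $d$ and $p$.
\end{theorem}

The estimator uses no knowledge of $d$, $L$ or $g$, and the dimension of $\Hs$ plays no role. As the list grows, $\delta_{n,m}$ passes from the parametric rate $n^{-1/2}$ to the rate $n^{-1/d}$ of the empirical measure. The following result shows that this dependence is optimal and explains the restriction on $p$.

\begin{proposition}\label{prop:sharp}
Let the observations be independent with a law $\mu$ from a known list, all of whose members are $2$-Lipschitz images of $\lambda$ in $\R^{d+1}$.
\begin{enumerate}
\item[(i)] For $4^d\le m\le n$, there is such a list of size at most $e^m$ for which every estimator satisfies $\max_\mu\E\,W_1(\widehat\mu,\mu)\ge c\,\delta_{n,m}$, with $c$ depending only on $d$.
\item[(ii)] There is such a list of size two for which every estimator satisfies $\max_\mu\E\,W_p(\widehat\mu,\mu)\ge c\,n^{-1/d-1/p}$, with $c$ depending only on $d$ and $p$. Hence no estimator satisfies the bound of Theorem~\ref{thm:select} when $p>2d/(d-2)$.
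\end{enumerate}
\end{proposition}

\section{Minimax rates for composite generators}\label{sec:rates}
We return to the model \eqref{eq:model} and write
\begin{equation}\label{eq:rate}
\varepsilon_n\coloneqq n^{-\frac{\beta}{2\beta+t-2t/d}}.
\end{equation}
The exponent depends on $\beta$ and $t$ only through their ratio, so it is the same for all critical layers.

\subsection{Upper bound}
We apply \eqref{eq:estimator} to the distributions generated by a finite net of $\G$.

\begin{theorem}\label{thm:upper}
For every architecture, every $K>0$ and every $1\le p<2d/(d-2)$,
\[
\Risk_{n,p}(\G,\sigma)\le C(\varepsilon_n+\sigma).
\]
The bound is attained by an estimator of the form $\widehat g_\#\lambda$ with $\widehat g\in\G$, which does not use $\sigma$.
\end{theorem}

Theorem~\ref{thm:select} places no regularity condition on the candidates. Each element of the net may therefore be replaced by a neural network that approximates it uniformly within $\varepsilon_n$, without affecting the rate.

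\subsection{Lower bound}
One might expect the latent dimension in \eqref{eq:rate} to be an artefact of the proof. At accuracy $\varepsilon$, a critical unit has $m\asymp\varepsilon^{-t/\beta}$ free parameters, arranged on a grid of mesh $m^{-1/t}$. If they acted on the data at this scale, the lower bound in \eqref{eq:gap} would be the natural answer. The preceding layers can, however, make the same parameters act on a $d$-dimensional grid of the much larger mesh $m^{-1/d}$. The following assumption provides room for this.

\begin{assumption}\label{ass:room}
The architecture satisfies $d>\beta_0t+1$. The critical layer satisfies $2\le i_*<q$ and $t_1\cdots t_{i_*-1}\ge d$. Moreover, $t_q\ge2$, $D\ge d$, and $d_i\ge d(t+1)$ for $1\le i\le q$.
\end{assumption}

The first condition makes the encoder smooth enough for the first layer. The others allow the composition to add $d$ numbers, to carry a copy of the latent variable, and to combine this copy with the output of the critical unit.

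\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:room} holds, or that $q=0$, $t=d$ and $D\ge d$. There is $K_0$, depending only on the architecture, such that for all $K\ge K_0$, $p\ge1$, $\sigma\ge0$ and $n\ge1$,
\[
\Risk_{n,p}(\G,\sigma)\ge c\,\varepsilon_n.
\]
\end{theorem}

In both cases, the two theorems determine the minimax rate for $\sigma\le\varepsilon_n$ and $p<2d/(d-2)$. The second case is the unstructured H\"older class, where $\varepsilon_n=n^{-\beta/(2\beta+d-2)}$. For layers with common parameters, the conclusion reads as follows.

\begin{corollary}\label{cor:main}
Let $\beta_i=\beta\ge1$ and $t_i=t\ge2$ for all $i$, and let $D\ge d>\beta t+1$. Suppose that $q\ge2+\log_td$, that all hidden widths are at least $d(t+1)$, and that $K\ge K_0$. Then, for $1\le p<2d/(d-2)$ and $0\le\sigma\le\varepsilon_n$,
\[
\Risk_{n,p}(\G,\sigma)\asymp n^{-\frac{\beta}{2\beta+t-2t/d}}.
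\]
\end{corollary}

For example, let $\beta=t=2$. The rates in \eqref{eq:gap} are $n^{-1/2}$ and $n^{-1/3}$, whereas the minimax rate is $n^{-3/8}$ for $d=6$ and $n^{-4/11}$ for $d=8$. In general, the exponent decreases to $\beta/(2\beta+t)$ as $d\to\infty$. The upper bound of \citet{chae2022} therefore has the best exponent that is valid for all latent dimensions at once, although it can be improved for each fixed dimension.

\section{Discussion and limitations}\label{sec:discussion}
The minimax rate combines two different dimensions. The number of inputs $t$ determines how many parameters must be learned. The latent dimension $d$ determines how widely they can be spread, and hence how far mass must travel to correct an error in one of them. Composite structure keeps the exponent bounded away from zero as $d$ grows. The additional gain from measuring the error in a Wasserstein distance, however, vanishes at the order $1/d$.

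Our results leave several questions open.
\begin{itemize}
\item For common parameters with $t<d\le\beta t+1$, and for architectures that are too shallow or narrow for Assumption~\ref{ass:room}, we improve the upper bound but do not prove that it is sharp. Our encoder mimics a counterexample to Sard's theorem, and such examples exist only at limited smoothness. A faster rate in this range is therefore possible.
\item We assume Lipschitz layers and a uniform latent distribution. The upper bound of \citet{chae2022} also covers layers with $\beta_i<1$, which we do not treat.
\item The threshold $2d/(d-2)$ is sharp for selection from arbitrary lists. It need not be sharp for the class $\G$, whose minimax rate for larger $p$ we do not determine. We also make no claim of optimality when $\sigma$ is much larger than $\varepsilon_n$.
\item The estimator compares exponentially many candidates. It would be valuable to know whether a practical adversarial or flow-based method attains \eqref{eq:rate}.
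\end{itemize}

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:setup}}
\begin{proof}[Proof of Proposition~\ref{prop:test}]
For $p=1$, Kantorovich--Rubinstein duality gives a $1$-Lipschitz function $\psi$ with $\int\psi\dd\nu_1=W/2=-\int\psi\dd\nu_0$. All claims then hold with $r=0$.

Let $p>1$ and $c(x,y)=2^{1-p}|x-y|^p$. By convexity,
\begin{equation}\label{eq:mid}
c(x,y)\le|x-z|^p+|z-y|^p\qquad\text{for all }z\in\Hs.
\end{equation}
As both measures have finite $p$-th moments, the primal and dual transport problems for $c$ have solutions \citep[Theorem 5.10]{villani2009}. Thus there are an optimal coupling $\pi$, functions $\varphi_0\in L^1(\nu_0)$ and $\varphi_1\in L^1(\nu_1)$, and a Borel set $\Gamma$ with $\pi(\Gamma)=1$, such that for all $(x,y),(x',y')\in\Gamma$ the values below are finite and
\begin{equation}\label{eq:dual}
\varphi_1(y)-\varphi_0(x)=c(x,y),\qquad\varphi_1(y)-\varphi_0(x')\le c(x',y).
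\end{equation}
We have $\int\varphi_1\dd\nu_1-\int\varphi_0\dd\nu_0=2(W/2)^p$. After adding a common constant, we may assume that $\int\varphi_1\dd\nu_1=(W/2)^p=-\int\varphi_0\dd\nu_0$. Define
\[
\psi(z)\coloneqq\inf_{(x,y)\in\Gamma}\big\{\varphi_0(x)+|x-z|^p\big\},\qquad
r(z)\coloneqq\inf_{(x,y)\in\Gamma}\max\{|z-x|,|z-y|\}.
\]
The function $r$ is $1$-Lipschitz, and $r(x),r(y)\le|x-y|$ for $(x,y)\in\Gamma$. Hence its $L^p$ norms under $\nu_0$ and $\nu_1$ are at most $W$. Minkowski's inequality gives \eqref{eq:gauge}.

By \eqref{eq:mid} and \eqref{eq:dual}, for all $(x,y)\in\Gamma$ and $z\in\Hs$,
\begin{equation}\label{eq:sandwich}
\varphi_1(y)-|z-y|^p\le\psi(z)\le\varphi_0(x)+|x-z|^p.
\end{equation}
In particular, $\psi$ is finite. It is upper semicontinuous, and by \eqref{eq:sandwich} it is integrable under every $\rho\in\mathcal P_p(\Hs)$. Integrating \eqref{eq:sandwich} against optimal couplings of $\rho$ with $\nu_0$ and with $\nu_1$ gives \eqref{eq:separate}.

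It remains to prove \eqref{eq:slope}. Fix $z$ and $\eta>0$. Choose $(x',y')\in\Gamma$ such that $\varphi_0(x')+\ell^p\le\psi(z)+\eta$, where $\ell=|x'-z|$. Let $(x,y)\in\Gamma$ be arbitrary and $M=\max\{|z-x|,|z-y|\}$. By \eqref{eq:dual},
\[
\varphi_0(x)\le\varphi_1(y)\le\varphi_0(x')+2^{1-p}(\ell+M)^p.
\]
Together with $\psi(z)\le\varphi_0(x)+M^p$, this yields $\ell^p\le2^{1-p}(\ell+M)^p+M^p+\eta$. Taking $p$-th roots gives
\[
\ell\le2^{(1-p)/p}(\ell+M)+M+\eta^{1/p}.
\]
Since $2^{(1-p)/p}<1$, we can solve for $\ell$. Taking the infimum over $(x,y)\in\Gamma$, we obtain $\ell\le C(r(z)+\eta^{1/p})$. For any $z'$, with $\Delta=|z-z'|$,
\[
\psi(z')-\psi(z)\le(\ell+\Delta)^p-\ell^p+\eta\le p(\ell+\Delta)^{p-1}\Delta+\eta.
\]
Letting $\eta\downarrow0$ shows that $\psi(z')-\psi(z)\le C(r(z)+\Delta)^{p-1}\Delta$. Exchanging $z$ and $z'$ and using $r(z')\le r(z)+\Delta$ completes the proof.
\end{proof}

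\subsection{Proofs of Section~\ref{sec:select}}
\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Write $\delta=\delta_{n,m}$, $P=\max\{p,2\}$ and $P'=P/(P-1)$. Since $P<2d/(d-2)$, we can fix a finite $w>P$ such that
\[
\gamma\coloneqq\frac1P-\frac1w>\frac12-\frac1d.
\]
For a family of functions $G$ indexed by the given triples, we call $(\E\max_G|(\lambda_n-\lambda)G|^P)^{1/P}$ its \emph{deviation}. Deviations are subadditive, and it suffices to show that the family $f=F/A^{p-1}$ has deviation at most $C\delta$.

\emph{Step 1: preliminary bounds.}
By \eqref{eq:F}, the function $f$ is Lipschitz and $|\nabla f|\le(R/A)^{p-1}$ almost everywhere. Since $(p-1)P'\le p$ and $\|R\|_p\le A$,
\begin{equation}\label{eq:grad}
\|\nabla f\|_{P'}\le\|(R/A)^{p-1}\|_{P'}\le1.
\end{equation}
Let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$, and set $\Delta_jf=E_jf-E_{j-1}f$. The Poincar\'e inequality on each cube gives
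\begin{equation}\label{eq:poincare}
\|f-E_jf\|_{P'}\le C2^{-j},\qquad\|\Delta_jf\|_{P'}\le C2^{-j}.
\end{equation}
Let $J_0\le J_1$ be the largest integers with $2^{dJ_0}\le m$ and $2^{dJ_1}\le n$. Let $\xi_j$ be the function that equals $\lambda_n(Q)/\lambda(Q)-1$ on each dyadic cube $Q$ of level $j$. If $G$ is constant on these cubes, then $(\lambda_n-\lambda)G=\int G\xi_j\dd\lambda$. For $j\le J_1$, each cell count is binomial with mean at least one. Rosenthal's inequality therefore gives
\begin{equation}\label{eq:xi}
\big(\E\|\xi_j\|_w^w\big)^{1/w}\le C\sqrt{2^{jd}/n}.
\end{equation}

Bernstein's inequality, a union bound and integration of the tail show that at most $e^{2m}$ functions with $\|G\|_2\le v$ and $\sup|G|\le B$ have deviation at most $C(v\sqrt{m/n}+Bm/n)$. We use this in the following form. If $m/n\le\alpha\le1$, then
\begin{equation}\label{eq:bern}
\|G\|_{P'}\le1,\quad\sup|G|\le\alpha^{-1/P'}
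\qquad\Longrightarrow\qquad
\text{deviation}\le C\alpha^{1/P}\sqrt{\frac m{\alpha n}}.
\end{equation}
Indeed, $\|G\|_2^2\le\sup|G|^{2-P'}\|G\|_{P'}^{P'}$, so we may take $v=\alpha^{1/P-1/2}$ and $B=\alpha^{1/P-1}$, and $m/(\alpha n)\le1$.

We now use the decomposition $f=E_0f+\sum_{j=1}^{J_1}\Delta_jf+(f-E_{J_1}f)$. The constant $E_0f$ does not contribute.

\emph{Step 2: coarse levels.}
By H\"older's inequality, \eqref{eq:poincare} and \eqref{eq:xi}, the deviation of $\Delta_jf$ is at most $C2^{j(d/2-1)}/\sqrt n$. As $d\ge3$, the sum over $j\le J_0$ is at most $C\delta$.

\emph{Step 3: intermediate levels.}
Let $J_0<j\le J_1$ and $\alpha_j=m2^{-jd}\in[m/n,1)$. Write $\Delta_jf=C2^{-j}G$ with $\|G\|_{P'}\le1$. The set $T=\{|G|>\alpha_j^{-1/P'}\}$ is a union of cubes of level $j$, and $\lambda(T)\le\alpha_j$. By H\"older's inequality,
\[
|(\lambda_n-\lambda)(G\mathbf 1_T)|\le\|\xi_j\mathbf 1_T\|_P\le\alpha_j^\gamma\|\xi_j\|_w.
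\]
The right-hand side is the same for every member of the family. We bound it by \eqref{eq:xi} and apply \eqref{eq:bern} to $G\mathbf 1_{T^c}$. Hence the deviation of $\Delta_jf$ is at most
\[
C2^{-j}\alpha_j^\gamma\sqrt{2^{jd}/n}=C\delta\,\alpha_j^{\gamma-1/2+1/d}.
\]
The last exponent is positive, so the sum over $j$ is at most $C\delta$.

\emph{Step 4: the remainder.}
Let $G=f-E_{J_1}f$, $s=2^{-J_1}\le2n^{-1/d}$ and $\alpha=m/n$. Let $\underline R$ be the function that equals $\inf_QR$ on each cube $Q$ of level $J_1$. By \eqref{eq:F} and the Lipschitz property of $R$,
\begin{equation}\label{eq:envelope}
|G|\le Cs\big((\underline R+s)/A\big)^{p-1}.
\end{equation}
Set $\tau=A\alpha^{-1/p}$ and $T=\{\underline R>\tau\}$. Markov's inequality gives $\lambda(T)\le\alpha$. Since $A\ge\delta=n^{-1/d}\alpha^{1/2-1/d}$ and $1/p>1/2-1/d$, we also have $\tau\ge n^{-1/d}\ge s/2$.

Outside $T$, \eqref{eq:envelope} gives $|G|\le Cs\alpha^{-(p-1)/p}\le Cs\alpha^{-1/P'}$. By \eqref{eq:poincare} and \eqref{eq:bern}, the deviation of $G\mathbf 1_{T^c}$ is at most $Cs\alpha^{1/P}$. On $T$, we have $|G|\le Cs(\underline R/A)^{p-1}$. Using \eqref{eq:grad}, we find
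\[
|(\lambda_n-\lambda)(G\mathbf 1_T)|\le(\lambda_n+\lambda)(|G|\mathbf 1_T)
\le Cs\int_T(\underline R/A)^{p-1}(2+\xi_{J_1})\dd\lambda
\le Cs\alpha^\gamma\big(2+\|\xi_{J_1}\|_w\big).
\]
By \eqref{eq:xi}, the deviation of $G$ is therefore at most $Cn^{-1/d}\alpha^\gamma\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Dividing the norm of $\Hs$ and each $r_{ab}$ by $L$, and each $\psi_{ab}$ by $L^p$, preserves \eqref{eq:slope}--\eqref{eq:separate} and does not change $\widehat a$. We may thus assume that $L=1$. Let $a$ minimise $W_p(\nu_a,\mu)$, and set
\[
\mu^\circ=g_\#\lambda,\qquad\omega=W_p(\mu,\mu^\circ),\qquad\eta=W_p(\nu_a,\mu^\circ),\qquad D_b=W_p(\nu_a,\nu_b),\qquad\delta=\delta_{n,m}.
\]
By the gluing lemma, we can realise the sample through independent and identically distributed pairs $(X_i,U_i)$ with $U_i\sim\lambda$ and $\E|X_i-g(U_i)|^p=\omega^p$. Put $\omega_n^p=n^{-1}\sum_i|X_i-g(U_i)|^p$.

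Call $b$ \emph{distant} if $D_b\ge2\eta+\delta$. For distant $b$, let $R_b=r_{ab}\circ g$ and $A_b=2D_b$. Then $A_b\ge\delta$, and \eqref{eq:gauge} gives $\|R_b\|_p\le D_b+\eta\le A_b$. Both $\psi_{ab}\circ g/C_p$ and $R_b^p/p$ satisfy \eqref{eq:F} with $R=R_b$. We apply Proposition~\ref{prop:dev} to these at most $2N\le e^{2m}$ triples, taking $Z=0$ if there are none. We obtain $(\E Z^p)^{1/p}\le C\delta$ and, for every distant $b$,
\begin{equation}\label{eq:twodev}
|(\lambda_n-\lambda)(\psi_{ab}\circ g)|\le C_pA_b^{p-1}Z,\qquad
\lambda_nR_b^p\le A_b^p+pA_b^{p-1}Z\le(A_b+Z)^p.
\end{equation}
The second bound, \eqref{eq:slope} and H\"older's inequality yield
\begin{equation}\label{eq:noise}
\frac1n\sum_{i=1}^n\big|\psi_{ab}(X_i)-\psi_{ab}(g(U_i))\big|\le C_p(A_b+Z+\omega_n)^{p-1}\omega_n.
\end{equation}
Since $\eta\le D_b/2$, \eqref{eq:separate} gives
\begin{equation}\label{eq:margin}
\lambda(\psi_{ab}\circ g)\le\eta^p-(D_b/2)^p\le-(D_b/2)^{p-1}(D_b/2-\eta).
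\end{equation}

Suppose that $b$ defeats $a$, that $b$ is distant, and that $D_b\ge Z+\omega_n$. By \eqref{eq:twodev}--\eqref{eq:margin},
\[
0\le\frac1n\sum_{i=1}^n\psi_{ab}(X_i)\le-(D_b/2)^{p-1}(D_b/2-\eta)+CD_b^{p-1}(Z+\omega_n),
\]
and hence $D_b\le2\eta+C(Z+\omega_n)$. Any other $b$ that defeats $a$ has $D_b<2\eta+\delta$ or $D_b<Z+\omega_n$. In all cases,
\[
S(a)\le2\eta+C(\delta+Z+\omega_n).
\]
If $\widehat a\ne a$, one of the two indices defeats the other, so $D_{\widehat a}\le\max\{S(a),S(\widehat a)\}=S(a)$. As $\eta\le W_p(\nu_a,\mu)+\omega$, the triangle inequality gives
\[
W_p(\nu_{\widehat a},\mu)\le3W_p(\nu_a,\mu)+2\omega+C(\delta+Z+\omega_n).
\]
Taking $L^p$ norms and using $\E\omega_n^p=\omega^p$ proves the claim.
\end{proof}

Proposition~\ref{prop:sharp}(i) and Theorem~\ref{thm:lower} rely on a common construction. Write $u=(z,v)\in[0,1]^{d-1}\times[0,1]$ and let $s=2^{-J}$ with $J\ge2$. A \emph{cell} is a set
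\[
Q=B_Q\times[v_Q,v_Q+s],
\]
where $B_Q\subset[0,1]^{d-1}$ is a closed cube with side length in $[s/2,s]$, $v_Q\in s\mathbb Z$, and $[v_Q,v_Q+s]\subset[1/4,3/4]$. We fix a smooth nonzero function $\phi\colon\R\to[0,1]$ with compact support in $(0,1/2)$.

\begin{lemma}\label{lem:fano}
Let $\Q$ be a family of $M=s^{-d}/2$ cells with disjoint interiors. For $\theta\in\{0,1\}^\Q$, let $w_\theta\colon[0,1]^d\to[0,\varepsilon]$ be smooth and satisfy
\begin{equation}\label{eq:w}
|\partial_vw_\theta|\le\|\phi'\|_\infty\frac\varepsilon s\quad\text{on }[0,1]^d,\qquad
w_\theta(z,v)=\varepsilon\theta_Q\,\phi\Big(\frac{v-v_Q}s\Big)\quad\text{on each }Q\in\Q.
\end{equation}
For $D\ge d$, define
\begin{equation}\label{eq:gtheta}
g_\theta(z,v)\coloneqq\big(z,\;v+v(1-v)w_\theta(z,v),\;0,\dots,0\big)\in\R^D,\qquad\mu_\theta\coloneqq(g_\theta)_\#\lambda.
\end{equation}
There are $c_0\in(0,1)$ and $c>0$, depending only on $d$, with the following property. If
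\begin{equation}\label{eq:small}
0<\varepsilon\le c_0s\min\{1,\sqrt{M/n}\},
\end{equation}
then in the model \eqref{eq:model}, for any $\sigma\ge0$, every estimator satisfies $\max_\theta\E_\theta W_1(\widehat\mu,\mu_\theta)\ge c\varepsilon$.
\end{lemma}

\begin{proof}
We identify $[0,1]^d$ with its copy in $\R^D$. Let $T_\theta(z,v)=v+v(1-v)w_\theta(z,v)$. By \eqref{eq:w}, $|\partial_vT_\theta-1|\le C\varepsilon/s$, which is at most $1/4$ when $c_0$ is small. Thus $T_\theta(z,\cdot)$ is an increasing diffeomorphism of $[0,1]$. The measure $\mu_\theta$ has a density on $[0,1]^d$ that is at least $1/2$ and differs from one by at most $C\varepsilon/s$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mu_\theta^{\otimes n}\,\|\,\mu_{\theta'}^{\otimes n})\le Cn\varepsilon^2/s^2\le Cc_0^2M.
\end{equation}
Adding independent noise cannot increase this divergence.

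To separate the measures, put
\[
\Lambda_Q(z,v)=s^{-1}\dist(z,\R^{d-1}\setminus B_Q)\,\dist\big(v,\R\setminus[v_Q,v_Q+s]\big).
\]
This function is $1$-Lipschitz and vanishes outside the interior of $Q$. For $z\in B_Q$, the increasing map $T_\theta(z,\cdot)$ fixes $v_Q$ and every point of $[v_Q+s/2,v_Q+s]$. It therefore maps $[v_Q,v_Q+s/2]$ onto itself. On this interval, the last factor of $\Lambda_Q$ equals $v-v_Q$. Consequently,
\[
\int\Lambda_Q\dd\mu_\theta-\int\Lambda_Q\dd\lambda=\varepsilon\theta_QI_Q,\qquad
I_Q\coloneqq\int_Q\frac{\dist(z,\R^{d-1}\setminus B_Q)}s\,v(1-v)\,\phi\Big(\frac{v-v_Q}s\Big)\dd\lambda.
\]
Since $v(1-v)\ge3/16$ on $Q$ and $B_Q$ has side length at least $s/2$, we have $I_Q\ge cs^d$. The function $\sum_Q(\theta_Q-\theta_Q')\Lambda_Q$ is $1$-Lipschitz because the cells have disjoint interiors. Integrating it against $\mu_\theta-\mu_{\theta'}$ gives
\begin{equation}\label{eq:sep}
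W_1(\mu_\theta,\mu_{\theta'})\ge c\varepsilon s^d\,\#\{Q:\theta_Q\ne\theta_Q'\}.
\end{equation}

We have $M\ge32$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009} provides $M'+1$ vectors, with $M'\ge2^{M/8}$, that differ pairwise in at least $M/8$ positions. By \eqref{eq:sep}, the corresponding measures are $c\varepsilon$-separated. By \eqref{eq:KL}, the divergences between the laws of the samples are at most $(\log M')/16$ when $c_0$ is small. Under these two conditions, \citet[Theorem 2.5]{tsybakov2009} shows that every estimator has error at least half the separation, under one of the hypotheses, with probability bounded below by an absolute constant.
\end{proof}

For $k\ge1$, we fix a bump on $\R^k$ of the form
\[
\Psi_k(y)=\phi_0(y_1)\cdots\phi_0(y_{k-1})\,\phi(y_k),
\]
where $\phi_0\colon\R\to[0,1]$ is smooth, equals one on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. The simplest family satisfying \eqref{eq:w} is the following. Take the $s^{-d}/2$ dyadic cubes of side $s$ on which $v\in[1/4,3/4]$, and shrink the base of each by a factor of two about its centre $z_Q$. On the resulting cells, \eqref{eq:w} holds for
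\begin{equation}\label{eq:plain}
w_\theta(z,v)=\varepsilon\sum_Q\theta_Q\,\Psi_d\Big(\frac{z-z_Q}s,\frac{v-v_Q}s\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Let $J\ge2$ be the largest integer with $2^{dJ}\le m$. Then $M\asymp m$, $M\le n$ and $2^M\le e^m$. We use \eqref{eq:plain} with $\varepsilon=c_1s\sqrt{M/n}\asymp\delta_{n,m}$, where $c_1\le c_0$. Since $|\nabla w_\theta|\le C\varepsilon/s\le Cc_1$, every $g_\theta$ is $2$-Lipschitz when $c_1$ is small. The claim follows from Lemma~\ref{lem:fano}.

(ii) Let $u_0$ be the centre of the cube and $s=n^{-1/d}/4$. Consider the laws $\mu_0$ and $\mu_1$ generated by $u\mapsto(u,0)$ and $u\mapsto(u,(s-|u-u_0|)_+)$. Comparing last coordinates gives
\[
W_p^p(\mu_0,\mu_1)\ge\int(s-|u-u_0|)_+^p\dd\lambda(u)\ge cs^{p+d}.
\]
The two generators agree outside a set of measure at most $(2s)^d\le1/(8n)$. The laws of the two samples thus have total variation distance at most $1/8$. Le Cam's two-point argument bounds the risk from below by $cs^{1+d/p}\asymp n^{-1/d-1/p}$. For $p>2d/(d-2)$, this is of larger order than $\delta_{n,1}=n^{-1/2}$.
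\end{proof}

\subsection{Proofs of Section~\ref{sec:rates}}
In this subsection, constants may depend on the architecture. In the first proof they may also depend on $K$ and $p$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\beta_i\ge1$, all layers are Lipschitz with a common constant. Hence all $g\in\G$ are $L$-Lipschitz for some fixed $L$. Replacing one layer at a time shows that
\[
\|h_q\circ\dots\circ h_0-h_q'\circ\dots\circ h_0'\|_\infty\le C\sum_{i=0}^q\|h_i-h_i'\|_\infty.
\]
A bounded subset of $C^{\beta_i}([0,1]^{t_i})$ has an $\varepsilon$-net in the supremum norm, consisting of its own elements, with at most $\exp(C\varepsilon^{-t_i/\beta_i})$ points \citep{kolmogorov1961}. There are finitely many choices for the active variables, and $\G$ is bounded. So, for every $\varepsilon>0$, the class $\G$ contains an $\varepsilon$-net of size at most $\exp(C\varepsilon^{-t/\beta})$. Viewing $\G$ as a set of Lipschitz maps gives the alternative bound $\exp(C\varepsilon^{-d})$.

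Set $\kappa=\min\{t/\beta,d\}$ and $m=n^{\kappa/(2+\kappa-2\kappa/d)}$. Then $1\le m\le n$ and
\[
\delta_{n,m}=m^{-1/\kappa}=n^{-1/(2+\kappa(1-2/d))}\le\varepsilon_n.
\]
Choose a $Cm^{-1/\kappa}$-net $g_1,\dots,g_N\in\G$ with $N\le e^m$, and let $\nu_a=(g_a)_\#\lambda$. If $g$ is the true generator and $\mu$ is the law of $X_1$, then
\[
\min_aW_p(\nu_a,g_\#\lambda)\le\min_a\|g_a-g\|_\infty\le C\varepsilon_n,\qquad
W_p(\mu,g_\#\lambda)\le\sigma(\E|\zeta_1|^p)^{1/p}.
\]
Theorem~\ref{thm:select} and the triangle inequality prove the claim for $\widehat g=g_{\widehat a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $W_p\ge W_1$, it suffices to bound the expected $W_1$ error from below. We repeatedly use an elementary interpolation bound. If $0<\tau\le1$ and the derivatives of $f$ of each order $k\le\lceil b\rceil$ are bounded by $C\tau^{-k}$, then $\|f\|_{C^b}\le C'\tau^{-b}$.

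First let $q=0$ and $t=d$. Choose the smallest $J\ge2$ with $2^{J(2\beta+d-2)}\ge2n$, and use \eqref{eq:plain} with $\varepsilon=c_0s^\beta$. Then \eqref{eq:small} holds and $\varepsilon\asymp\varepsilon_n$. The coordinates of $g_\theta$ take values in $[0,1]$ and have bounded $C^\beta$ norms. Lemma~\ref{lem:fano} gives the claim.

Now suppose that Assumption~\ref{ass:room} holds. Let $J$ be the smallest positive multiple of $2t$ with $2^{J(2\beta d/t+d-2)}\ge2n$, and set
\[
s=2^{-J},\qquad I=dJ/t,\qquad\tau=2^{-I}=s^{d/t},\qquad\varepsilon=c_0\tau^\beta.
\]
The number $I$ is an integer, and $I>J$ because $d>t$. We have $\tau^\beta\le s$ and $\tau^{2\beta}\le s^{2-d}/(2n)=s^2M/n$, so \eqref{eq:small} holds. By minimality of $J$,
\[
\varepsilon\asymp n^{-\frac{\beta d/t}{2\beta d/t+d-2}}=\varepsilon_n.
\]
It remains to construct cells and functions satisfying \eqref{eq:w} such that every $g_\theta$ belongs to $\G$.

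\emph{Step 1: smooth digits on a large set.}
Start with the interval $[0,1]$ at level zero. From each interval of level $j-1$, remove the open middle part of relative length $(j+1)^{-2}$. This leaves a left and a right interval of level $j$. Since $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$, the $2^j$ intervals of level $j$ have a common length in $[2^{-j-1},2^{-j}]$. Any two of them are at distance at least $\gamma_j=2^{-j}(j+1)^{-2}$.

Take the indicator of the $\gamma_j/2$-neighbourhood of the right intervals of level $j$ and mollify it at radius $\gamma_j/4$. This gives a smooth function $\chi_j\colon[0,1]\to[0,1]$ that equals one on the right intervals and zero on the left intervals of level $j$, with
\begin{equation}\label{eq:chi}
\|\chi_j\|_{C^{\beta_0}}\le C\gamma_j^{-\beta_0}=C2^{j\beta_0}(j+1)^{2\beta_0}.
\end{equation}
On an interval of level $J$, the values $\chi_1,\dots,\chi_J$ are constant, lie in $\{0,1\}$ and identify the interval. Let $\Q$ consist of all cells whose base is a product of $d-1$ intervals of level $J$. There are $2^{J(d-1)}\cdot2^{J-1}=s^{-d}/2$ such cells, and their interiors are disjoint.

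\emph{Step 2: the encoder.}
We store these digits in the binary expansions of $t$ numbers. A \emph{slot} is a pair $(b,l)$ with $1\le b\le I$ and $1\le l\le t$, representing digit $b$ of number $l$. We reserve the $J$ slots $(b,t)$ with $b>I-J$ for the variable $v$. The remaining $tI-J=(d-1)J$ slots are listed in lexicographic order. For $1\le j\le J$ and $1\le k\le d-1$, let $(b_{jk},l_{jk})$ be the slot at position $(j-1)(d-1)+k$ in this list. At most $t$ slots share a value of $b$, so
\begin{equation}\label{eq:slot}
b_{jk}\ge(j-1)(d-1)/t.
\end{equation}
With $e_1,\dots,e_t$ the standard basis of $\R^t$, define
\[
\mathsf A(z,v)\coloneqq\sum_{k=1}^{d-1}\sum_{j=1}^J2^{-b_{jk}}\chi_j(z_k)\,e_{l_{jk}}+\frac\tau s\,v\,e_t.
\]
Each coordinate has the additive form $\mathsf A_l(u)=\sum_{k=1}^d\mathsf A_{lk}(u_k)$. The univariate functions $\mathsf A_{lk}$ take values in $[0,1]$, because no slot is used twice and $\tau\le s$. For $k=d$, they are linear with slope at most one. For $k<d$, \eqref{eq:chi} and \eqref{eq:slot} give
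\begin{equation}\label{eq:encoder}
\|\mathsf A_{lk}\|_{C^{\beta_0}}\le C\sum_{j\ge1}2^{-j((d-1)/t-\beta_0)}(j+1)^{2\beta_0}\le C.
\end{equation}
The series converges because $d>\beta_0t+1$. The bound does not depend on $J$.

On a cell $Q$, all the digits are constant. Hence there is a point $a_Q$ such that
\begin{equation}\label{eq:oncell}
\mathsf A(z,v)=a_Q+\tau\,\frac{v-v_Q}s\,e_t,\qquad(z,v)\in Q.
\end{equation}
This point lies in $\tau\mathbb Z^t\cap[0,1)^t$. Its unreserved slots contain the digits of the base $B_Q$, and its reserved slots contain the $J$ binary digits of $v_Q$. Distinct cells therefore have distinct points $a_Q$.

\emph{Step 3: the critical unit.}
Define
\[
f_\theta(y)\coloneqq\varepsilon\sum_{Q\in\Q}\theta_Q\,\Psi_t\Big(\frac{y-a_Q}\tau\Big),\quad y\in\R^t,\qquad w_\theta\coloneqq f_\theta\circ\mathsf A.
\]
The summands have disjoint supports. Thus $0\le f_\theta\le\varepsilon$, and the derivatives of $f_\theta$ of order $k\le\lceil\beta\rceil$ are bounded by $C\tau^{\beta-k}$. Since $\partial_v\mathsf A=(\tau/s)e_t$ everywhere,
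\[
|\partial_vw_\theta|\le\frac{\varepsilon\|\phi'\|_\infty}\tau\cdot\frac\tau s=\|\phi'\|_\infty\frac\varepsilon s.
\]
This holds on the whole cube, including the gaps between cells, where $w_\theta$ may oscillate rapidly in $z$. For $(z,v)\in Q$, the point \eqref{eq:oncell} lies on the segment from $a_Q$ to $a_Q+\tau e_t$. This segment meets the support of no summand other than the one indexed by $Q$. Hence $w_\theta(z,v)=\varepsilon\theta_Q\phi((v-v_Q)/s)$ on $Q$, and \eqref{eq:w} holds.

\emph{Step 4: membership in $\G$.}
Every layer except the last copies $u$ to its first $d$ outputs, and all unused outputs are set to zero. In addition, the layers perform the following operations.
\begin{itemize}
\item Layer $0$ computes the $td$ terms $\mathsf A_{lk}(u_k)$. Their $C^{\beta_0}$ norms are bounded by \eqref{eq:encoder}.
\item For $1\le i<i_*$ and each $l$, layer $i$ splits the current terms belonging to $l$ into as few groups of size at most $t_i$ as possible. It replaces each group by its sum divided by $t_i$. Since $T\coloneqq t_1\cdots t_{i_*-1}\ge d$, one term remains for each $l$ after these layers, and it equals $\mathsf A_l(u)/T$.
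\item Layer $i_*$ applies $y\mapsto f_\theta(Ty)$ to these $t$ terms and outputs $w_\theta(u)$. This function takes values in $[0,1]$ and has bounded $C^\beta$ norm by Step 3.
\item Any layers between $i_*$ and $q$ copy $w_\theta(u)$. Layer $q$ outputs \eqref{eq:gtheta}, using the polynomial $(v,w)\mapsto v+v(1-v)w$. This polynomial maps $[0,1]^2$ into $[0,1]$ and has $2\le t_q$ variables.
\end{itemize}
No hidden layer uses more than $d(t+1)$ coordinates, and all values lie in $[0,1]$. Apart from the $\mathsf A_{lk}$ and the critical unit, every component is a polynomial that depends neither on $n$ nor on $\theta$. All H\"older norms are therefore bounded by a constant $K_0$ that depends only on the architecture. Thus $g_\theta\in\G$ for $K\ge K_0$, and Lemma~\ref{lem:fano} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every layer is critical, and we take $i_*=q-1$. Then $t_1\cdots t_{i_*-1}=t^{q-2}\ge d$, which also forces $i_*\ge2$. Hence Assumption~\ref{ass:room} holds, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two bounds.
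\end{proof}

\end{document}
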